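\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\newcommand{\bn}{\mathbf n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\title{Power-Law Spectrum of Random Features beyond Gaussian Data:\\
Sharp Lower Bounds and Counterexamples}
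\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvable models of neural scaling laws take the decay of the feature spectrum as their input.
For Gaussian data with covariance eigenvalues of order $j^{-\alpha}$, Paquette, Xiao and Zhu proved that a random layer with a polynomial activation of degree $p$ has eigenvalues of order $(\log^{p-1}(j+1)/j)^\alpha$. Their experiments suggest that the covariance alone decides this law.
We determine how far the Gaussian hypothesis can be relaxed.
If the $L^{2p}$ and $L^2$ norms of the linear marginals are comparable, with no independence assumed, then the Gaussian upper bound holds at every index and the Gaussian lower bound holds at almost every dyadic scale.
Exceptional scales do occur: a mixture of two Gaussians with the same covariance can lose the entire logarithm at any prescribed index, and it shows that our lower bound is optimal on every window of scales.
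Log-concave data have no exceptional scales.
With only $q<2p$ comparable moments, the exponent itself can move in either direction: for bounded data the sum of the eigenvalues after the $j$-th lies between $j^{-(\alpha-1)2p/q}$ and $j^{-(\alpha-1)q/(2p)}$, and both ends are attained.
The lower bounds combine a positivity argument for two independent samples, a count of Hilbert cubes, and an entropy bound for Gram determinants.
\end{abstract}

\noindent\textbf{Keywords.} random feature model, power-law spectrum, universality, dependent data

\section{Introduction}

In solvable models of neural scaling laws, the exponent of the loss is computed from the rate at which the eigenvalues of the features decay \cite{MRS,PPXP,Lin}. That rate is usually postulated. The covariance of the raw data is easy to measure, so one would like to derive the spectrum of the features from it.

Paquette, Xiao and Zhu \cite{PXZ} did this for one random layer. Let $x\in\R^v$ have covariance $H$ with $\lambda_j(H)\asymp j^{-\alpha}$, where $\alpha>1$. For a standard Gaussian matrix $W\in\R^{v\times d}$ and a polynomial $f$ of degree $p$, applied entrywise, put
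\[
K_W=\frac1d\,\E_x\big[f(W^\top x)f(W^\top x)^\top\big].
\]
They proved that if $x$ is Gaussian, then
\begin{equation}\label{eq:gauss}
\lambda_j(K_W)\asymp\Big(\frac{\log^{p-1}(j+1)}{j}\Big)^{\alpha}
\end{equation}
for $j\lesssim d/\log^{p+1}d$. In experiments they compared Gaussian data with Rademacher, Student and CIFAR-10 data of the same covariance, and found spectra within a constant factor of each other. However, $K_W$ depends on the moments of $x$ up to order $2p$, and the principal components of real data are uncorrelated without being independent. \emph{How much of \eqref{eq:gauss} is forced by the covariance?}

The answer is different for the exponent and for the logarithm. Our main result (Theorem~\ref{thm:main}) assumes only that the $L^{2p}$ and $L^2$ norms of linear functions of $x$ are comparable. It gives the upper bound in \eqref{eq:gauss}. It also shows that in any window of $T$ consecutive dyadic scales, most scales satisfy
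\begin{equation}\label{eq:window}
\lambda_j(K_W)\gtrsim\Big(\frac{T^{p-1}}{j}\Big)^\alpha .
\end{equation}
For $T=1$ this preserves the exponent at every scale. For $T\asymp\log d$ it gives \eqref{eq:gauss} at almost every scale. A mixture of two Gaussians attains \eqref{eq:window} on any given window (Theorem~\ref{thm:mix}), so \eqref{eq:gauss} itself is false for sub-Gaussian data. It is true for data whose entropy per coordinate is within a constant of the Gaussian one, and hence for all log-concave data (Theorem~\ref{thm:entropy}). Finally, the number $2p$ cannot be lowered in either the upper or the lower bound, and Theorem~\ref{thm:q} gives the extreme exponents for every smaller number of moments.

\paragraph{\textbf{Related work}}
Wortsman and Loureiro \cite{WL} describe the spectrum of polynomial inner-product kernels on Gaussian power-law data, and Rizzi, Wortsman and Loureiro \cite{RWL} study kernel ridge regression in that model. Karkada, Turnbull, Liu and Simon \cite{KTLS} predict kernel spectra from the data covariance alone. They justify the prediction for Gaussian data and test it on images. For independent coordinates, monomials can be orthogonalized one coordinate at a time \cite{LRZ}. Glazer and Mikulincer \cite{GM} bound the variance of polynomials from below for product measures and for certain log-concave measures; this is the closest antecedent of Theorem~\ref{thm:entropy}. Local laws for sample covariance matrices allow dependent coordinates \cite{FMPW}, but take the population spectrum as given. We know of no earlier lower bound of the type \eqref{eq:window} for dependent data.

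Several of our tools are classical. Comparing the trace of a tensor Gram matrix with its Frobenius norm is the idea of the Welch bound \cite{Welch}. Erd\H os, S\'ark\"ozy and S\'os \cite{ESS} used Hilbert cubes to show that in a finite colouring almost every even integer is a sum of two distinct integers of one colour. Lemma~\ref{lem:cube} is a counting version of their argument. Our upper bounds are hyperbolic cross approximations \cite{DTU}.

\paragraph{\textbf{Comparison with \cite{PXZ}}}
The proof in \cite{PXZ} applies Isserlis' formula to the data, and uses that the square-free monomials in the whitened data are orthonormal. Neither fact survives dependence. We take from that paper the dyadic split into head and tail, and the idea that the square-free monomials of top degree produce the lower bound. We use Gaussian calculus only in the weights. The new task is to show that these monomials span enough dimensions when their joint law is unknown. For Gaussian data our argument recovers \eqref{eq:gauss} in the longer range $j\le c_0d$.

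\paragraph{\textbf{Notation}}
The eigenvalues of a positive semidefinite $A$ are listed in non-increasing order, and $\tau_j(A)=\sum_{i>j}\lambda_i(A)$. The $k$-th \emph{octave} is $B_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$. For $y\in\R^v$, the \emph{block} $y_{(k)}$ is the restriction of $y$ to $B_k\cap[v]$. The last octave contained in $[v]$ has index $k_v\ge\log_2v-2$. The sum of the entries of a tuple or set $\bk$ is $|\bk|$, and $\#$ denotes cardinality. The Gram matrix of a random vector $\phi$ is $\E\phi\phi^\top$.

Constants, including $c_0>0$ and those in $\lesssim$ and $\asymp$, may depend on $\alpha$, $f$ and the constants in the hypotheses. They do not otherwise depend on the law of $x$, nor on $v$, $d$ or $j$. We take $d$ sufficiently large. ``With high probability'' means with probability $1-O(d^{-1}\log d)$ over $W$.

\section{Main results}

Throughout, $\alpha>1$ and $f(y)=\sum_{r=0}^pa_ry^r$ with $p\ge2$ and $a_p\ne0$. The data $x$ are centered, and their covariance $H$ has eigenvalues $h_i\asymp i^{-\alpha}$. The law of $W$ is rotation invariant, so we take $H=\operatorname{diag}(h_i)$ and write $x=H^{1/2}\xi$.

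\begin{definition}
For $q\ge2$, the data satisfy $(M_q)$ with constant $\kappa\ge1$ if
\[
\|\ip{u}{x}\|_{L^q}\le\kappa\,\|\ip{u}{x}\|_{L^2}\qquad\text{for all }u\in\R^v .
\]
\end{definition}

The condition $(M_2)$ is empty. Sub-Gaussian and log-concave data satisfy $(M_q)$ for every $q$.

\begin{theorem}[Dependent data]\label{thm:main}
Assume $(M_{2p})$ and $v\ge d^{1/p+\epsilon}$ for a fixed $\epsilon>0$. With high probability the following hold.
\begin{enumerate}
\item[(i)] For $1\le j\le c_0d$,
\[
j^{-\alpha}\lesssim\lambda_j(K_W)\lesssim\Big(\frac{\log^{p-1}(j+1)}{j}\Big)^{\alpha}.
\]
The upper bound holds for all $j\le d$ and needs no condition on $v$.
\item[(ii)] For each $\delta\in(0,1)$ there is a constant $c_\delta>0$ such that, among any $T$ consecutive octaves contained in $[1,c_0d]$, all but at most $\delta T$ consist of indices with
\[
\lambda_j(K_W)\ge c_\delta\Big(\frac{T^{p-1}}{j}\Big)^{\alpha}.
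\]
\end{enumerate}
In particular \eqref{eq:gauss} holds, with constants depending on $\delta$, on all but a fraction $\delta$ of the octaves in $[1,c_0d]$.
\end{theorem}

The next example shows that neither lower bound can be improved. Fix an integer $m\ge1$ and $\zeta\in[0,1]$. Let $H_1$ be diagonal, with entries $(2-\zeta)h_i$ for $i<2^m$ and $\zeta h_i$ for $i\ge2^m$. Let $H_2=2H-H_1$, and take
\begin{equation}\label{eq:mixture}
x\sim\tfrac12N(0,H_1)+\tfrac12N(0,H_2).
\end{equation}
The covariance is $H$. Since $H_1,H_2\preceq2H$, condition $(M_q)$ holds for every $q$ with $\kappa=\sqrt{2q}$.

\begin{theorem}[A mixture of two Gaussians]\label{thm:mix}
Let $x$ be given by \eqref{eq:mixture} and put $J=2^{pm}$. With high probability, for all $j\le d$,
\[
\lambda_j(K_W)\lesssim j^{-\alpha}\Big[\big(1+|\log(j/J)|\big)^{\alpha(p-1)}+\zeta\log^{\alpha(p-1)}(j+1)+\log^{\alpha(p-2)}(j+1)\Big].
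\]
The constant does not depend on $m$ or $\zeta$. If $f(y)=y^p$, the last term can be omitted.
\end{theorem}

\begin{remark}\label{rem:sharp}
Take $\zeta=0$ and $J$ large. For every $f$, the lower bound in \eqref{eq:gauss} fails at $j=J$ by a factor at least of order $\log^\alpha J$. For $f(y)=y^p$, in the range of Theorem~\ref{thm:main}, we get $\lambda_J(K_W)\asymp J^{-\alpha}$. If $J$ is placed within $p$ octaves of a given window of $T$ octaves, then $\lambda_j(K_W)\lesssim(T^{p-1}/j)^\alpha$ on the whole window. So Theorem~\ref{thm:main}(ii) is optimal for windows of every length and position. Remark~\ref{rem:single} gives a single mixture that violates \eqref{eq:gauss} along an infinite sequence of indices.
\end{remark}

The exceptional octaves disappear under an entropy condition. We write $\KL$ for relative entropy.

\begin{theorem}[Log-concave data]\label{thm:entropy}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume that for a constant $\Lambda$,
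\begin{equation}\label{eq:entropy}
\KL\big(\operatorname{Law}(\xi_1,\dots,\xi_n)\,\|\,N(0,I_n)\big)\le\Lambda n\qquad\text{for all }n\le v.
\end{equation}
Then with high probability \eqref{eq:gauss} holds for every $j\le c_0d$. All log-concave data satisfy $(M_{2p})$ and \eqref{eq:entropy}, with constants that depend only on $p$.
\end{theorem}

\begin{remark}
The constant $\Lambda$ cannot be allowed to grow, however slowly. By convexity of relative entropy, \eqref{eq:mixture} satisfies \eqref{eq:entropy} with $\Lambda=\frac14\log(1/\zeta)$. By Theorem~\ref{thm:mix}, it violates \eqref{eq:gauss} whenever $\zeta\to0$ and $J\to\infty$.
\end{remark}

Below $2p$ moments the matrix $K_W$ need not exist. We therefore consider \emph{bounded} data, meaning that $\|x\|\lesssim1$ almost surely. Under $(M_{2p})$, Theorem~\ref{thm:main} shows that $\tau_j(K_W)$ is $j^{-(\alpha-1)}$ up to logarithms.

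\begin{theorem}[Fewer moments]\label{thm:q}
Let $2\le q<2p$ and $v\ge d^{2/q}$. Each of the following estimates holds with high probability.
\begin{enumerate}
\item[(i)] For all bounded data satisfying $(M_q)$ and all $1\le j\le c_0d$,
\[
j^{-(\alpha-1)\frac{2p}{q}}\ \lesssim\ \tau_j(K_W)\ \lesssim\ j^{-(\alpha-1)\frac{q}{2p}} .
\]
\item[(ii)] For every $H$ there are such data with $\lambda_j(K_W)\asymp j^{-1-(\alpha-1)q/(2p)}$ for all $j\le c_0d$.
\item[(iii)] Let $f(y)=y^p$. For every $H$ and every $1\le J\le c_0d$ there are such data, with constants independent of $J$, for which $\tau_J(K_W)\asymp J^{-(\alpha-1)2p/q}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The possible exponents]\label{cor:range}
Let $f(y)=y^p$ and $v\ge d$. For every $H$ and every $\beta$ with
\[
\frac1p\le\frac{\beta-1}{\alpha-1}<p,
\]
there are bounded data with covariance $H$ such that, with high probability, $\lambda_j(K_W)\asymp j^{-\beta}$ for $j\le c_0d$. No ratio outside $[1/p,p]$ can occur for bounded data.
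\end{corollary}

\subsection{Discussion}

\paragraph{\textbf{Where the logarithm comes from}}
For Gaussian data, each set of $p$ blocks whose indices sum to $S$ contributes $2^S$ eigenvalues of order $2^{-\alpha S}$. There are about $S^{p-1}$ such sets, and this count is the logarithm in \eqref{eq:gauss}. Dependence could reduce the count in two ways. The blocks of a set might never be large in the same sample, as happens in \eqref{eq:mixture}. Alternatively, the monomials of different sets might span nearly the same functions. We prove that each of these can matter for only a small fraction of the sums $S$.

\paragraph{\textbf{Scope and limitations}}
As in \cite{PXZ}, the sketch is Gaussian, the activation is a fixed polynomial, and $\alpha>1$. Our lower bounds stop at $j=c_0d$, whereas for Gaussian data \cite{PXZ} also bounds the remaining eigenvalues from below, up to logarithms. The lower bound in Theorem~\ref{thm:q}(i) concerns tail sums, not individual eigenvalues.

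\paragraph{\textbf{Open questions}}
\begin{enumerate}
\item \emph{The second mechanism.} Can data with $(M_{2p})$ and $\xi\in\{-1,1\}^v$ violate \eqref{eq:gauss}? All blocks are then large in every sample.
\item \emph{The dependence on $\delta$.} Theorem~\ref{thm:mix} forces $c_\delta\lesssim\delta^{\alpha(p-1)}$. We do not know the true order of $c_\delta$.
\end{enumerate}

\section{Warm-up: a single block}

We first reduce the problem to a deterministic one. Put $f_x(w)=f(\ip{w}{x})$, and on $L^2(N(0,I_v))$ define the \emph{population operator}
\[
\cK=\E_x[f_x\otimes f_x],\qquad\mu_j=\lambda_j(\cK).
\]
It has finite rank, and its range consists of polynomials of degree at most $p$. The next lemma is proved in Appendix~\ref{app:conc}. It is the only place where the randomness of $W$ enters, and from now on we work on the event that it provides.

\begin{lemma}\label{lem:transfer}
Suppose $\E\|x\|^{2p}<\infty$. There is an integer $b=b(p)\ge1$ such that with high probability $\tr K_W\le2\tr\cK$ and, for every power of two $n\le d$ and every $1\le j\le2^{-b}n$,
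\[
\tau_n(K_W)\le2\tau_n(\cK),\qquad\lambda_j(K_W)\ge\tfrac14\mu_n,\qquad\tau_j(K_W)\ge\tfrac14\tau_n(\cK).
\]
The first of these three bounds also holds for the powers of two $n<2^b$.
\end{lemma}

Since $(j-n)\lambda_j\le\tau_n$, the lemma implies
\begin{equation}\label{eq:upper}
\lambda_j(K_W)\le\frac4j\,\tau_n(\cK)\qquad\text{for $2\le j\le d$ and the power of two $n\in(j/4,j/2]$.}
\end{equation}

\begin{lemma}\label{lem:compress}
Let $G$ be the Gram matrix of a family of coordinates of $x^{\otimes p}$. Then $\mu_j\ge a_p^2\lambda_j(G)$ for all $j$. In particular, suppose $h_{i_1}\cdots h_{i_p}\ge\theta$ throughout the family, and let $M$ be the Gram matrix of the corresponding monomials $\xi_{i_1}\cdots\xi_{i_p}$. Then $\mu_j\ge a_p^2\theta\lambda_j(M)$.
\end{lemma}

\begin{proof}
The projection of $f_x$ onto the $p$-th Wiener chaos in $w$ is $a_p$ times the Wick power of $\ip wx$. The projections of $f_x$ and $f_{x'}$ have inner product $a_p^2\,p!\,\ip{x}{x'}^p$ \cite[Chapter~3]{Janson}. So the compression of $\cK$ to this chaos has the same nonzero eigenvalues as $a_p^2\,p!\,\E[x^{\otimes p}(x^{\otimes p})^\top]$. The first claim follows by interlacing. The second follows by the min--max principle, because $G=\Delta M\Delta$ for a diagonal matrix $\Delta\succeq\sqrt\theta I$.
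\end{proof}

We record two elementary estimates. If $A\ne0$ is positive semidefinite of rank at most $N$, then $\tau_j(A)\ge\tr A-\sqrt j\,\|A\|_F$ and $\lambda_j(A)\ge\tau_j(A)/N$. Hence
\begin{equation}\label{eq:welch}
1\le j\le\frac{(\tr A)^2}{4\|A\|_F^2}\quad\Longrightarrow\quad\tau_j(A)\ge\frac{\tr A}2\quad\text{and}\quad\lambda_j(A)\ge\frac{\tr A}{2N}.
\end{equation}
Next, assume $(M_q)$, let $\Delta$ be diagonal, and let $\xi'$ be an independent copy of $\xi$. The triangle inequality in $L^{q/2}$ gives the first bound below, and conditioning on $\xi'$ then gives the second:
\begin{equation}\label{eq:moments}
\big\|\,\|\Delta\xi\|\,\big\|_{L^q}\le\kappa\|\Delta\|_F,\qquad\|\ip{\xi}{\Delta\xi'}\|_{L^q}\le\kappa^2\|\Delta\|_F .
\end{equation}

Applied to one block, these estimates already give the right power of $j$.

\begin{proposition}\label{prop:one}
Assume $\E\|x\|^{2p}<\infty$ and $(M_q)$ with $2\le q\le2p$. There is $c>0$ such that $\tau_n(\cK)\gtrsim n^{-(\alpha-1)2p/q}$ for $1\le n\le cv^{q/2}$.
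\end{proposition}

\begin{proof}
Fix $k\le k_v$. Put $D=2^k$, $y=\xi_{(k)}$, $\rho=\|y\|^2/D$, and
\[
\omega=\min\{1,\rho^{q/2-p}\},\qquad A=\E\big[\omega\,y^{\otimes p}(y^{\otimes p})^\top\big],
\]
with $\omega=1$ if $\rho=0$. The Gram matrix of $y^{\otimes p}$ dominates $A$. Since $\E\rho=1$,
\[
\tr A=D^p\,\E\min\{\rho^p,\rho^{q/2}\}\ge2^{1-p}D^p\,\E[\rho\mathbf 1_{\rho\ge1/2}]\ge2^{-p}D^p .
\]
Let primes denote an independent copy. We have $|\ip y{y'}|\le D\sqrt{\rho\rho'}$ and $\omega\rho^{p-q/2}\le1$. So by \eqref{eq:moments},
\[
\|A\|_F^2=\E\big[\omega\omega'\ip y{y'}^{2p}\big]\le D^{2p-q}\,\E|\ip y{y'}|^q\le\kappa^{2q}D^{2p-q/2}.
\]
By \eqref{eq:welch}, $\tau_n(A)\gtrsim D^p$ for $n\le c_1D^{q/2}$. Lemma~\ref{lem:compress} with $\theta\asymp D^{-\alpha p}$ gives $\tau_n(\cK)\gtrsim D^{-(\alpha-1)p}$. Now choose the least $k\ge0$ with $n\le c_1D^{q/2}$. Then $D\asymp n^{2/q}$, and $k\le k_v$ if $c$ is small.
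\end{proof}

\section{Many blocks: the logarithmic factor}

\subsection{Lower bound}

Let $\mathcal J$ be an interval of $t$ integers, and let $\mathcal A$ consist of the $(2p+1)t$ integers within distance $pt$ of $\mathcal J$. For $s\in\mathcal J$, let $\mathcal F_s$ be the family of $p$-element sets $\bk\subset\mathcal A$ with $|\bk|=ps$. The following lemma is proved in Appendix~\ref{app:cube}.

\begin{lemma}\label{lem:cube}
For $\pi,\delta\in(0,1)$ there are $t_0$ and $c>0$, depending only on $p,\pi,\delta$, with the following property. If $t\ge t_0$ and $(E_k)_{k\in\mathcal A}$ are events of probability at least $\pi$, then all but at most $\delta t$ of the $s\in\mathcal J$ satisfy
\[
\sum_{\bk\in\mathcal F_s}\Prob\Big(\bigcap_{k\in\bk}E_k\Big)\ge c\,t^{p-1}.
\]
\end{lemma}

\begin{proposition}\label{prop:many}
Assume $(M_{2p})$. For each $\delta\in(0,1)$ there are $t_0$ and $c>0$ with the following property. If $t\ge t_0$ and $\mathcal A\subset[0,k_v]$, then all but at most $\delta t$ of the $s\in\mathcal J$ satisfy
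\begin{equation}\label{eq:good}
\mu_j\ge c\,2^{-\alpha ps}\qquad\text{for all }j\le c\,t^{p-1}2^{ps}.
\end{equation}
\end{proposition}

\begin{proof}
Constants in this proof may depend on $\delta$. Let $\phi_s$ be the concatenation of the tensors $\bigotimes_{k\in\bk}\xi_{(k)}$ over $\bk\in\mathcal F_s$, and let $M_s$ be its Gram matrix. The coordinates of $\phi_s$ are distinct square-free monomials, with $h_{i_1}\cdots h_{i_p}\asymp2^{-\alpha ps}$. Their number is $2^{ps}\#\mathcal F_s\lesssim t^{p-1}2^{ps}$.

\medskip\noindent\textit{Step 1: The Frobenius norm is small for most $s$.}
Put $Z_k=2^{-k/2}\ip{\xi_{(k)}}{\xi'_{(k)}}$ and $Z_\bk=\prod_{k\in\bk}Z_k$. Then
\[
\|M_s\|_F^2=\E\ip{\phi_s}{\phi_s'}^2=2^{ps}\sum_{\bk,\bl\in\mathcal F_s}\E[Z_\bk Z_\bl].
\]
Every mixed moment of order $2p$ of the $Z_k$ is nonnegative. Indeed, since $\xi$ and $\xi'$ are independent with the same law,
\[
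\E\prod_{i=1}^{2p}\ip{\xi_{(k_i)}}{\xi'_{(k_i)}}=\big\|\E[\xi_{(k_1)}\otimes\cdots\otimes\xi_{(k_{2p})}]\big\|^2 .
\]
We may therefore add the missing terms of the expansion of a $2p$-th power:
\[
\sum_{s\in\mathcal J}2^{-ps}\|M_s\|_F^2\le\E\Big(\sum_{k\in\mathcal A}Z_k\Big)^{2p}\le\kappa^{4p}(\#\mathcal A)^p\lesssim t^p .
\]
The second inequality is \eqref{eq:moments}, with $\Delta$ equal to $2^{-k/2}$ on $B_k$ for $k\in\mathcal A$ and to zero elsewhere. By Markov's inequality, all but at most $\delta t/2$ of the $s\in\mathcal J$ satisfy
\begin{equation}\label{eq:frob}
\|M_s\|_F^2\lesssim t^{p-1}2^{ps}.
\end{equation}

\medskip\noindent\textit{Step 2: The trace is large for most $s$.}
Let $\rho_k=2^{-k}\|\xi_{(k)}\|^2$. Then $\E\rho_k=1$, and $\E\rho_k^2\le\kappa^4$ by \eqref{eq:moments}. By the Paley--Zygmund inequality, the event $E_k=\{\rho_k\ge1/2\}$ has probability at least $1/(4\kappa^4)$. Lemma~\ref{lem:cube} shows that all but at most $\delta t/2$ of the $s\in\mathcal J$ satisfy
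\begin{equation}\label{eq:trace}
\tr M_s=2^{ps}\sum_{\bk\in\mathcal F_s}\E\prod_{k\in\bk}\rho_k\gtrsim t^{p-1}2^{ps}.
\end{equation}

When \eqref{eq:frob} and \eqref{eq:trace} both hold, \eqref{eq:welch} gives $\lambda_j(M_s)\gtrsim1$ for $j\le ct^{p-1}2^{ps}$. Lemma~\ref{lem:compress} turns this into \eqref{eq:good}.
\end{proof}

\subsection{Upper bound}

In this subsection a \emph{tuple} is a sequence $\bk=(k_1,\dots,k_r)$ of nonnegative integers, with repetitions allowed, whose length satisfies $a_r\ne0$. Its \emph{energy} is
\[
\mathcal E(\bk)=\E\prod_{i=1}^r\|x_{(k_i)}\|^2 .
\]
Under $(M_q)$, \eqref{eq:moments} gives $\|\,\|x_{(k)}\|\,\|_{L^q}\lesssim2^{-(\alpha-1)k/2}$. So by H\"older's inequality,
\begin{equation}\label{eq:energy}
\mathcal E(\bk)\lesssim2^{-(\alpha-1)|\bk|}\qquad\text{under }(M_{2p}).
\end{equation}
A \emph{penalty} is a function $\Pi$ from tuples to $[0,\infty]$ such that $\Pi(\bk)\le\Pi(\bn)$ whenever $\bk$ and $\bn$ have the same length and every entry of $\bk$ occurs in $\bn$. The \emph{level} of $\bk$ is $\lev(\bk)=|\bk|+\Pi(\bk)$.

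\begin{lemma}\label{lem:cut}
For every penalty and every real $S$,
\[
\tau_N(\cK)\lesssim\sum_{\lev(\bn)>S}\mathcal E(\bn),\qquad\text{where }N=\sum_{\lev(\bk)\le S}2^{|\bk|}.
\]
The constant depends only on $f$.
\end{lemma}

\begin{proof}
Write $f_x=\sum_\bk a_{r(\bk)}g_\bk$, where $r(\bk)$ is the length of $\bk$ and $g_\bk=\prod_i\ip{w_{(k_i)}}{x_{(k_i)}}$. As a function of $w$, the term $g_\bk$ lies in a space of dimension at most $2^{|\bk|}$ that does not depend on $x$. The quantity $\tau_N(\cK)$ is the least mean square distance from $f_x$ to a space of dimension $N$. Keeping the terms of level at most $S$, and applying Cauchy--Schwarz over the lengths, we get
\[
\tau_N(\cK)\lesssim\sum_{\substack{r(\bk)=r(\bl)\\ \lev(\bk),\,\lev(\bl)>S}}\E_x\E_w[g_\bk g_\bl].
\]
Given $x$, the variables $\ip{w_{(k)}}{x_{(k)}}$ are independent centered Gaussians. So a term vanishes unless $(\bk,\bl)$ is a rearrangement of $(\bn,\bn)$ for some tuple $\bn$ of the same length. In that case the term is at most $(2p-1)!!\,\mathcal E(\bn)$. Moreover $2|\bn|=|\bk|+|\bl|$ and $\Pi(\bn)\ge\max\{\Pi(\bk),\Pi(\bl)\}$, so $\lev(\bn)>S$. Each $\bn$ arises from at most $(2p)!$ pairs.
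\end{proof}

\begin{proposition}\label{prop:upper}
Let $L:[0,\infty)\to[1,\infty)$ be $3$-Lipschitz with $L(0)=1$. Let $\Pi$ be a penalty whose finite values are integers. Suppose that the tuples of infinite level have zero energy, and that for all integers $s\ge0$,
\begin{equation}\label{eq:levels}
\sum_{\lev(\bk)=s}2^{|\bk|}\lesssim L(s)^{p-1}2^s,\qquad\sum_{\lev(\bk)=s}\mathcal E(\bk)\lesssim L(s)^{p-1}2^{-(\alpha-1)s}.
\end{equation}
Then $\lambda_j(K_W)\lesssim(L(\log_2j)^{p-1}/j)^\alpha$ for all $j\le d$, with a constant independent of $L$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:cut} with $S=-1$ gives $\tr\cK\lesssim1$, which settles bounded $j$. For an integer $S\ge0$, sum \eqref{eq:levels} using $L(s)\le L(S)(1+3|s-S|)$. Lemma~\ref{lem:cut} gives
\[
\tau_n(\cK)\lesssim L(S)^{p-1}2^{-(\alpha-1)S}\qquad\text{whenever }n\ge C_1L(S)^{p-1}2^S .
\]
For $n\ge C_1$, take the largest such $S$. Then $n\asymp L(S)^{p-1}2^S$, so $\tau_n(\cK)\lesssim n^{1-\alpha}L(S)^{\alpha(p-1)}$. Also $|\log_2n-S|\le(p-1)\log_2L(S)+C$. The Lipschitz bound now gives $L(S)\le L(\log_2n)+C\log L(S)+C$, and hence $L(S)\lesssim L(\log_2n)$. Conclude with \eqref{eq:upper}.
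\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:mix}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: The upper bound.}
There are $O((1+s)^{p-1})$ tuples with sum $s$. By \eqref{eq:energy}, Proposition~\ref{prop:upper} applies with $\Pi=0$ and $L(s)=1+s$.

\medskip\noindent\textit{Step 2: The lower bound in (i).}
Take $c_0\le2^{-b-1}$. If $j\in B_\ell$ and $j\le c_0d$, Lemma~\ref{lem:transfer} gives $\lambda_j(K_W)\ge\frac14\mu_{2^{\ell+b+1}}$. After this shift of $\ell$ by a constant, it suffices to prove both lower bounds for $\mu_{2^\ell}$ with $0\le\ell\le\log_2d$.

Given $t$ and the constant $c$ of Proposition~\ref{prop:many}, let $s(\ell)$ be the least integer $s$ with $2^\ell\le ct^{p-1}2^{ps}$. Apply the proposition with $\delta=1/2$ and $t=t_0$ to the interval that starts at $\max\{s(\ell),pt_0\}$. For large $d$ we have $\mathcal A\subset[0,k_v]$. So \eqref{eq:good} holds for some $s\ge s(\ell)$ with $s=\ell/p+O(1)$, and $\mu_{2^\ell}\gtrsim2^{-\alpha\ell}$.

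\medskip\noindent\textit{Step 3: The lower bound in (ii).}
Consider $T$ consecutive integers $\ell\in[0,\log_2d]$. By Step 2 we may assume that $T$ exceeds a large constant depending on $\delta$. We use Proposition~\ref{prop:many} with $\delta/8$ in place of $\delta$, and with
\[
t=\lfloor\eta T\rfloor,\qquad(p+1)\eta=\tfrac12\min\{\delta/(2p),\epsilon\}.
\]
Discard the values $\ell<\delta T/2$. The map $\ell\mapsto s(\ell)$ is at most $p$-to-one, and $s(\ell)=\ell/p+O_\delta(\log T)$. The image of the remaining values is an interval of at most $T/p+2$ integers. Cover it by disjoint intervals $\mathcal J$ of length $t$, each meeting it, of total length at most $2T/p$. Each associated set $\mathcal A$ lies between
\[
\frac{\delta T}{4p}-O_\delta(\log T)\ge0\qquad\text{and}\qquad\frac{\log_2d}p+\frac{\epsilon T}2+O_\delta(\log T)\le k_v .
\]
The last inequality uses $T\le1+\log_2d$ and $v\ge d^{1/p+\epsilon}$. So \eqref{eq:good} fails at $s(\ell)$ for at most $\delta T/4$ of the remaining $\ell$. For the others, the minimality of $s(\ell)$ gives
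\[
\mu_{2^\ell}\ge c\,2^{-\alpha ps(\ell)}\ge c_\delta\,(T^{p-1}2^{-\ell})^\alpha .
\]
There are at most $\delta T/2+1+\delta T/4\le\delta T$ exceptions in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Call a tuple \emph{mixed} if it has length $p$, an entry less than $m$, and an entry at least $m$. Put $u=\lfloor\alpha^{-1}\log_2(1/\zeta)\rfloor$, with $u=\infty$ if $\zeta=0$. Let $\Pi=u$ on the mixed tuples and $\Pi=0$ on the others. This is a penalty. We bound the two sums in \eqref{eq:levels}, divided by $2^s$ and by $2^{-(\alpha-1)s}$ respectively.

Under either component of the mixture, a mixed tuple involves a block whose covariance has been multiplied by $\zeta$. H\"older's inequality in each component gives $\mathcal E(\bk)\lesssim2^{-\alpha u}2^{-(\alpha-1)|\bk|}$. A mixed tuple of level $s$ has $|\bk|=s-u$. So the mixed tuples contribute $O(2^{-u}(1+s)^{p-1})$ to both normalized sums. If $u=\infty$, they have infinite level and zero energy.

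In an unmixed tuple of length $p$ and sum $s$, all entries lie on one side of $m$, so $\sum_i|k_i-m|=|s-pm|$. These tuples contribute $O((1+|s-pm|)^{p-1})$. The shorter tuples contribute $O((1+s)^{p-2})$, and there are none if $f(y)=y^p$. Proposition~\ref{prop:upper} therefore applies with
\begin{equation}\label{eq:L}
L(s)=\min\Big\{1+s,\ 1+|s-pm|+2^{-\frac u{p-1}}(1+s)+(1+s)^{\frac{p-2}{p-1}}\Big\},
\end{equation}
where the last summand is omitted for $f(y)=y^p$. Since $2^{-\alpha u}\le2^\alpha\zeta$, the theorem follows.
\end{proof}

\begin{remark}[One mixture with infinitely many exceptional scales]\label{rem:single}
Choose integers $0=m_0<m_1<\cdots$ with $m_{i+1}/m_i\to\infty$. Colour the octaves with index in $[m_i,m_{i+1})$ by the parity of $i$. Let $H_1$ be $2H$ on one colour and zero on the other, and let $H_2=2H-H_1$. Give infinite penalty to the tuples of length $p$ that meet both colours.

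Fix a large $i$, and count the one-coloured tuples of length $p$ and sum $s$. If $s\notin[m_i,2pm_i)$, then $1+s\le2(1+|s-pm_i|)$ and the trivial count suffices. Otherwise all entries are less than $m_{i+1}$. Such a tuple either lies on one side of $m_i$ or has an entry less than $m_{i-1}$, and there are $O(m_{i-1}(1+s)^{p-2})$ tuples of the second kind. So \eqref{eq:levels} holds for \eqref{eq:L}, with $m=m_i$ and with $m_{i-1}/m_i$ in place of $2^{-u}$. For $J_i=2^{pm_i}\le d$ we obtain $\lambda_{J_i}(K_W)=o\big((\log^{p-1}J_i/J_i)^\alpha\big)$ as $i\to\infty$.
\end{remark}

\section{Log-concave data}

To treat every scale, we replace the Frobenius norm by a determinant. Write $\log^-y=\max\{0,-\log y\}$ and $\xi^I=\prod_{i\in I}\xi_i$.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The upper bound is contained in Theorem~\ref{thm:main}.

\medskip\noindent\textit{Step 1: Many coordinates cannot be predicted from the earlier ones.}
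Let $\xi_{<i}=(\xi_1,\dots,\xi_{i-1})$ and $D_i=\E\,\KL(\operatorname{Law}(\xi_i\mid\xi_{<i})\,\|\,N(0,1))\ge0$. The chain rule and \eqref{eq:entropy} give $\sum_{i\le n}D_i\le\Lambda n$. Call $i$ \emph{good} if $D_i\le4\Lambda$. For each $k\le k_v$, at least half of $B_k$ is good.

We use the entropy inequality $\int g\,d\nu\le\KL(\nu\|\gamma)+\log\int e^g\,d\gamma$, with $\gamma=N(0,1)$ and $g(y)=\frac12\log^-|y-y_0|$. For every $y_0$ we have $\int e^g\,d\gamma\le1+4/\sqrt{2\pi}<e$. Applying the inequality conditionally on $\xi_{<i}$, we find that for good $i$ and every measurable function $F$,
\begin{equation}\label{eq:predict}
\E\log^-|\xi_i-F(\xi_{<i})|\le8\Lambda+2 .
\end{equation}

\medskip\noindent\textit{Step 2: The Gram determinant.}
Order sets of equal size by declaring $I'\prec I$ if the largest element of their symmetric difference lies in $I$. Let $I=\{i_1<\dots<i_p\}$ consist of good indices, and let $P=\xi^I+\sum_{I'\prec I}c_{I'}\xi^{I'}$ with arbitrary coefficients. Then $P=\xi_{i_p}P_1+P_0$, where $P_0$ and $P_1$ depend only on $\xi_{<i_p}$, and $P_1$ has the same form as $P$ for the set $I\setminus\{i_p\}$. By induction on the size of $I$,
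\[
P=\prod_{r=1}^p\big(\xi_{i_r}-F_r(\xi_{<i_r})\big)\qquad\text{almost surely}
\]
for suitable functions $F_r$. In the induction step $F_p=-P_0/P_1$, and $P_1\neq0$ almost surely by \eqref{eq:predict}. Jensen's inequality and \eqref{eq:predict} give
\[
\E P^2\ge\exp(-2\,\E\log^-|P|)\ge e^{-2p(8\Lambda+2)}=:c_1 .
\]

Let $M$ be the Gram matrix of any $N$ distinct monomials $\xi^I$ of degree $p$ in good indices. Gram--Schmidt orthogonalization in the order $\prec$ gives $\det M\ge c_1^N$. H\"older's inequality gives $\tr M\le\kappa^{2p}N$. At least $N/2$ eigenvalues are at most $\theta=\lambda_{\lceil N/2\rceil}(M)$, and every eigenvalue satisfies $\lambda\le e^\lambda$. So if $\theta\le1$, then $c_1^N\le\theta^{N/2}e^{\kappa^{2p}N}$. In every case $\theta\gtrsim1$.

\medskip\noindent\textit{Step 3: Counting.}
Let $S_0$ be a large constant and $S_0\le S\le\log_2d$. Then there are $\gtrsim S^{p-1}$ sets $\bk\subset[0,k_v]$ with $p$ elements and sum $S$. To see this, choose $p-1$ entries within $\eta S$ of $S/p$, where $\eta=\min\{\epsilon,1/p\}/(2p)$. The last entry is then determined, all entries lie in $[0,k_v]$, and only $O(S^{p-2})$ choices produce a repetition.

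Each such $\bk$ supplies at least $2^{S-p}$ monomials with one good index from each of its octaves. Step 2 and Lemma~\ref{lem:compress} give $\mu_n\gtrsim2^{-\alpha S}$ for $n\le cS^{p-1}2^S$. Given $n\le d$, take the least $S\ge S_0$ that satisfies this inequality. It is at most $\log_2d$ for large $d$, and we obtain $\mu_n\gtrsim(\log^{p-1}(n+1)/n)^\alpha$. Lemma~\ref{lem:transfer} gives the lower bound in \eqref{eq:gauss}.

\medskip\noindent\textit{Step 4: Log-concave data satisfy the hypotheses.}
Borell's lemma gives $(M_q)$ with $\kappa\le Cq$, and each vector $(\xi_1,\dots,\xi_n)$ is isotropic and log-concave; see \cite[Chapter~2]{BGVV}. The slicing theorem of Klartag and Lehec \cite{KL}, in its equivalent form for measures, states that every isotropic log-concave density on $\R^n$ is at most $C^n$ for an absolute constant $C$. The relative entropy in \eqref{eq:entropy} is therefore at most $n\log C+\frac n2\log(2\pi e)$.
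\end{proof}

\begin{remark}
If the $\xi_i$ are independent, then $M=I$ in Step 2, and $(M_{2p})$ alone gives \eqref{eq:gauss} for all $j\le c_0d$. This easy case covers the Rademacher and Student experiments with $f(y)=y^3$ in \cite{PXZ}.
\end{remark}

\section{Fewer than \texorpdfstring{$2p$}{2p} moments}

In this section $\sigma=(\alpha-1)q/(2p)$, and $z$ is uniform on $\{-1,1\}^v$.

\begin{proof}[Proof of Theorem~\ref{thm:q}]
\textit{Step 1: Part (i).}
The lower bound follows from Proposition~\ref{prop:one} and Lemma~\ref{lem:transfer}, since $v^{q/2}\ge d$.

For the upper bound, pad each tuple with zeros to length $p$, and let $\osc(\bk)$ be the largest entry minus the smallest after padding. Choose $\eta\in(0,1/2]$ with $(1+2\eta)q\le2p$. Then $\Pi=\eta\osc$ is a penalty.

Put $Y_i=\|x_{(k_i)}\|$ for the original entries of $\bk$ and $Y_i=1$ for the added ones. Then $Y_i\lesssim1$ and $\|Y_i\|_{L^q}\lesssim2^{-(\alpha-1)k_i/2}$. Let $\theta_i=(1+2\eta)q/p$ at one largest entry, $\theta_i=(1-2\eta)q/p$ at a different, smallest entry, and $\theta_i=q/p$ elsewhere. These exponents lie in $[0,2]$ and sum to $q$. By H\"older's inequality,
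\[
\mathcal E(\bk)\lesssim\E\prod_iY_i^{\theta_i}\le\prod_i\|Y_i\|_{L^q}^{\theta_i}\lesssim2^{-\sigma(|\bk|+2\eta\osc(\bk))}.
\]
There are $O((1+o)^p)$ tuples with sum $s$ and oscillation $o$, because all their entries are within $o$ of $s/p$. In Lemma~\ref{lem:cut} we therefore have
\[
N\lesssim\sum_{o\ge0}(1+o)^p\,2^{S-\eta o}\lesssim2^S,\qquad
\tau_N(\cK)\lesssim\sum_{o\ge0}(1+o)^p\sum_{s>S-\eta o}2^{-\sigma(s+2\eta o)}\lesssim2^{-\sigma S}.
\]
Also $\tr\cK\lesssim1$, because the data are bounded. So $\tau_n(\cK)\lesssim n^{-\sigma}$ for all $n\ge1$, and Lemma~\ref{lem:transfer} gives the claim.

\medskip\noindent\textit{Step 2: Part (ii).}
Let $\pi_k=c\,2^{-p\sigma k}$ for $0\le k\le k_v$, and $\pi_k=0$ for $k>k_v$. Since $p\sigma\ge\alpha-1$, we can fix $c>0$ so that $\sum_k\pi_k\le1/2$ and $\pi_k2^{-k}\le h_i/2$ for $i\in B_k$. With probability $\pi_k$, let $x$ equal $2^{-k/2}z_{(k)}$ on $B_k$ and zero elsewhere. With the remaining probability $\pi_*$, let $x_i=\tilde h_i^{1/2}z_i$ for all $i$, where
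\[
\tilde h_i=(h_i-\pi_k2^{-k})/\pi_*\in[h_i/2,2h_i]\qquad\text{for }i\in B_k.
\]
These data are centered and bounded, with covariance $H$. We have $\pi_k2^{-kq/2}\le2^{-\alpha kq/2}$ and $q\ge2$. So Khintchine's inequality gives
\[
\E|\ip ux|^q\lesssim(u^\top Hu)^{q/2}+\sum_k\big(2^{-\alpha k}\|u_{(k)}\|^2\big)^{q/2}\lesssim(u^\top Hu)^{q/2},
\]
which is $(M_q)$.

The Gram matrix of the square-free monomials of degree $p$ in $x_{(k)}$ dominates $\pi_k2^{-pk}I$. By Lemma~\ref{lem:compress}, $\mu_n\gtrsim2^{-pk(1+\sigma)}$ for $n\le\binom{2^k}p$ and $k\le k_v$. Since $2/q>1/p$, this gives $\mu_n\gtrsim n^{-1-\sigma}$ for all $n\le d$. Lemma~\ref{lem:transfer} yields the lower bound on $\lambda_j(K_W)$. Step 1 and \eqref{eq:upper} yield the upper bound.

\medskip\noindent\textit{Step 3: Part (iii).}
Let $n$ be the power of two in $(J/2,J]$, and let $D=\lceil n^{2/q}\rceil\le v$. For $q>2$, Bourgain's theorem \cite{Bourgain} states that among any $n$ orthogonal functions bounded by $1$ on a probability space there are $D$ functions $\chi_1,\dots,\chi_D$ with $\|\sum_iu_i\chi_i\|_{L^q}\le C_q\|u\|$ for all $u$. For $q=2$ this is trivial. Apply it to the Walsh functions on $n$ points.

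Let $\xi$ be $\sqrt2(\chi_1,\dots,\chi_D,0,\dots,0)$ or $\sqrt2(0,\dots,0,z_{D+1},\dots,z_v)$, each with probability $1/2$, multiplied by an independent random sign. Then $x=H^{1/2}\xi$ is centered and bounded, has covariance $H$, and satisfies $(M_q)$. In the first case $f_x$ takes at most $n$ values up to sign, so it lies in a fixed space of dimension $n$. In the second case $\E_wf_x^2\lesssim\|x\|^{2p}\lesssim D^{-(\alpha-1)p}$. Therefore
\[
\tau_J(K_W)\le2\tau_n(\cK)\lesssim D^{-(\alpha-1)p}\asymp J^{-(\alpha-1)2p/q}.
\]
Part (i) gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Theorem~\ref{thm:q}(ii) gives the ratios in $[1/p,1)$. For a ratio in $[1,p)$, write $\beta-1=p(\alpha-1)-(p-1)\eta$ with $\eta\in(0,\alpha-1]$. Let $\pi_i\asymp i^{-1-\eta}$ be a probability vector on $[v]$. With probability $\pi_i$, let $x=\pm(h_i/\pi_i)^{1/2}e_i$, with a random sign, where $e_i$ is the $i$-th basis vector. These data are bounded and have covariance $H$. The monomials $x_i^p$ are orthogonal, with $\E x_i^{2p}\asymp i^{-\beta}$. So $\mu_n\gtrsim n^{-\beta}$ for $n\le v$ by Lemma~\ref{lem:compress}. Approximating $f_x$ in the span of $w_1^p,\dots,w_n^p$ gives $\tau_n(\cK)\lesssim n^{1-\beta}$. Lemma~\ref{lem:transfer} and \eqref{eq:upper} now give $\lambda_j(K_W)\asymp j^{-\beta}$.

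Conversely, suppose $\lambda_j(K_W)\asymp j^{-\beta}$ for $j\le c_0d$, uniformly as $d\to\infty$. Apply Theorem~\ref{thm:q}(i) with $q=2$. Its upper bound gives $\beta-1\ge(\alpha-1)/p$. Monotonicity of the eigenvalues then gives $\tau_j(K_W)\lesssim j^{1-\beta}$, so its lower bound gives $\beta-1\le p(\alpha-1)$.
\end{proof}

\appendix

\section{Concentration at finite width}\label{app:conc}

We use Gaussian hypercontractivity: a polynomial $P$ of degree at most $r$ in Gaussian variables satisfies $\|P\|_{L^s}\le(s-1)^{r/2}\|P\|_{L^2}$ for $s\ge2$ \cite[Chapter~5]{Janson}.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\psi_i$ be orthonormal eigenfunctions of $\cK$ for its nonzero eigenvalues, and let $w^1,\dots,w^d$ be the columns of $W$. Then $(K_W)_{kl}=d^{-1}\sum_i\mu_i\psi_i(w^k)\psi_i(w^l)$. For a probability vector $(\nu_i)$, put
\[
Q(w,w')=\sum_i\nu_i\psi_i(w)\psi_i(w'),\qquad A=d^{-1}\big(Q(w^k,w^l)\big)_{k,l\le d}\succeq0 .
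\]
For independent $w,w'$ we have $\E Q(w,w)=1$ and $\E Q(w,w')^2=\sum_i\nu_i^2$. Hypercontractivity gives $\E Q(w,w)^4\le C$ and $\E Q(w,w')^4\le C(\sum_i\nu_i^2)^2$, where $C$ depends only on $p$. By Chebyshev's inequality,
\begin{equation}\label{eq:trA}
\tfrac12\le\tr A\le2\qquad\text{with probability }1-O(1/d).
\end{equation}

Suppose also that $\max_i\nu_i\le1/n$ for some $n\le d$. Then $\|A\|_F^2=d^{-2}\sum_{k,l}Q(w^k,w^l)^2$ has mean at most $1/n+C/d$. Two terms with disjoint indices are independent. So the off-diagonal part has variance $O(1/(dn^2))$, and the diagonal part has variance $O(1/d^3)$. Hence $\|A\|_F^2\le C'/n$ with probability $1-O(1/d)$. On this event and \eqref{eq:trA}, the bound \eqref{eq:welch} gives, for a suitable $b=b(p)$,
\begin{equation}\label{eq:tauA}
\tau_j(A)\ge\frac14\quad\text{and}\quad\lambda_j(A)\ge\frac1{4\operatorname{rank}A}\qquad\text{for }1\le j\le2^{-b}n .
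\end{equation}

We now make three choices of $\nu$. If $\tau_n(\cK)$ or $\mu_n$ vanishes, the corresponding claim is trivial.
\begin{enumerate}
\item Take $\nu_i=\mu_i\mathbf 1_{i>n}/\tau_n(\cK)$, allowing $n=0$. Then $K_W-\tau_n(\cK)A$ has rank at most $n$. So $\tau_n(K_W)\le\tau_n(\cK)\tr A\le2\tau_n(\cK)$ by \eqref{eq:trA}.
\item Take $\nu_i=\mathbf 1_{i\le n}/n$. Then $K_W\succeq n\mu_nA$ and $A$ has rank at most $n$. So \eqref{eq:tauA} gives $\lambda_j(K_W)\ge\mu_n/4$.
\item Take $\nu_i=\min\{\mu_i,\tau_n(\cK)/n\}/Z$, where $Z$ normalizes the sum. We have $Z\ge\tau_n(\cK)$: use the terms $i\le n$ if $\mu_n\ge\tau_n(\cK)/n$, and the terms $i>n$ otherwise. Hence $\nu_i\le1/n$ and $K_W\succeq\tau_n(\cK)A$. So \eqref{eq:tauA} gives $\tau_j(K_W)\ge\tau_n(\cK)/4$.
\end{enumerate}
A union bound over the $O(\log d)$ values of $n$ completes the proof.
\end{proof}

\section{Counting Hilbert cubes}\label{app:cube}

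\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Write $U(s)$ for the sum in the statement, and put $m=\lceil2p/\pi\rceil$. Among any $m$ of the events, let $X$ be the number that occur. Then $\pi m\le\E X\le p+m\,\Prob(X\ge p)$, so $\Prob(X\ge p)\ge\pi/2$. Thus, for any distinct $k_1,\dots,k_m\in\mathcal A$,
\begin{equation}\label{eq:overlap}
\sum_{I\subset[m],\ \#I=p}\Prob\Big(\bigcap_{i\in I}E_{k_i}\Big)\ge\frac\pi2 .
\end{equation}

Let $G\subset\mathcal J$ have at least $\delta t$ elements. An \emph{$r$-cube} is a point $(s,y_1,\dots,y_r)\in\mathbb Z^{r+1}$ such that $s+\sum_{i\in I}y_i\in G$ for every $I\subset[r]$. Every cube has $|y_i|<t$. Let $N_r$ be the number of $r$-cubes, and let $n(y)$ be the number with a given $y\in\mathbb Z^r$. An $(r+1)$-cube is an ordered pair of $r$-cubes with the same $y$. By Cauchy--Schwarz,
\[
N_{r+1}=\sum_yn(y)^2\ge\frac{N_r^2}{(2t)^r}.
\]
Since $N_0\ge\delta t$, induction gives $N_m\ge(\delta/2)^{2^m}(2t)^{m+1}$. At most $m^2(2t)^m$ of the $m$-cubes have two equal $y_i$. So for $t\ge t_0$, at least half of them have distinct $y_i$.

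For such a cube, the numbers $k_i=s+py_i$ are distinct elements of $\mathcal A$. For $\#I=p$ their sum over $I$ is $p(s+\sum_{i\in I}y_i)$, so $\{k_i:i\in I\}\in\mathcal F_{s'}$ for some $s'\in G$. Conversely, a given $p$-element set arises from at most $t\,m^p(2t)^{m-p}$ pairs of a cube and a set $I$: one chooses $s$, the positions of the $p$ elements, and the remaining $y_i$. Summing \eqref{eq:overlap} over the cubes with distinct $y_i$, we obtain
\[
t\,m^p(2t)^{m-p}\sum_{s'\in G}U(s')\ge\frac\pi4\,(\delta/2)^{2^m}(2t)^{m+1}.
\]
Hence $\sum_{s'\in G}U(s')\ge ct^p$ with $c=c(p,\pi,\delta)>0$. The sum of $U$ over the set $\{s\in\mathcal J:U(s)<ct^{p-1}\}$ is less than $ct^p$, so this set has fewer than $\delta t$ elements.
\end{proof}

\end{document}
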